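# Sampled Range Partition: The Optimal Use of a Small Data Summary in LSH based Maximum Inner Product Search (MIPS)

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-range partition speeds up LSH based MIPS by letting the hash functions depend on a short summary of the dataset. We determine how much any such summary can help. We consider indexes in which the buckets of an item or query depend on the $n$-item dataset only through $n^\alpha$ items and $n^\alpha$ bits, and we count bucket lookups and false candidates. For fixed thresholds, $\alpha<1$ and dimension at least $\log^2 n$, the best worst-case exponent $\rho$ for query cost $n^{\rho+o(1)}$ and index size $n^{1+\rho+o(1)}$ is
$$\max\{\rho_D,\ (1-\alpha)\rho_I\}.$$
Here $\rho_I$ is the exponent of Cross-LSH and $\rho_D$ is that of optimal data-dependent hashing. A uniform random sample is an optimal summary. In particular, $\sqrt n$ sampled items give the exponent $\rho_D$, which earlier constructions obtain from the whole dataset, and no smaller power of $n$ suffices for all thresholds. We also determine the full trade-off among summary size, index size and query cost, both for MIPS and for Euclidean search. The time needed to learn the hash functions is not counted.

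## 1 Introduction

In maximum inner product search (MIPS), we index a dataset $\mathcal S$ of $n$ vectors, called items, so that a query $q$ can quickly find an item $x$ with large $q^\top x$. Shrivastava and Li (2014) and Neyshabur and Srebro (2015) solved its approximate version by locality sensitive hashing (LSH; Indyk and Motwani, 1998).

Yan et al. (2018) improved these algorithms in two ways. Their Cross-LSH uses a better hash family, with exponent $\rho_I$. Their norm-range partition splits the items by norm into $n^\alpha$ sub-datasets and normalizes each separately. In their cost bound, the sub-dataset with the largest norms contributes $n^{(1-\alpha)\rho_I}$, and the others are cheaper if their norms are smaller. Nothing is gained when all norms are equal.

Norm-range partition knows only $n^\alpha$ facts about the data. We ask what the best use of $n^\alpha$ facts would be. The two extreme cases have been studied at length.

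- With no knowledge of the data, the optimal LSH exponent for $C$-approximate Euclidean search is $1/C^2$ (O'Donnell et al., 2014; see Becchetti et al., 2026, for a recent account).
- With the whole dataset, Andoni and Razenshteyn (2015) reach $1/(2C^2-1)$. They also showed that hash functions with descriptions of length $n^{1-\Omega(1)}$ cannot do better (2016). Ahle et al. (2016) derived the corresponding MIPS exponent $\rho_D$.

Christiani (2017) and Andoni et al. (2017) gave space-time trade-offs for the two extremes. To our knowledge, the exponent for intermediate amounts of knowledge has not been determined.

A natural attempt is to build a data-dependent tree on a sample of $n^\alpha$ items and switch to ordinary LSH when the sample runs out. This suggests the exponent $\alpha\rho_D+(1-\alpha)\rho_I$, which reaches $\rho_D$ only at $\alpha=1$.

We show that a sample is worth much more. Our *sampled range partition* attains $\max\{\rho_D,(1-\alpha)\rho_I\}$ on every dataset. The best-case term in the bound of Yan et al. thus becomes a worst-case guarantee, until it meets $\rho_D$. This happens before the sample has $\sqrt n$ items. We then prove that no summary of the same size does better, however it is chosen. Both results hold for fixed thresholds, in the probe-counting model of Section 2.3, and along the entire space-time trade-off. The lower bound needs dimension at least $\log^2n$.

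The main idea is to adapt the hash functions to a distribution over *queries*, and to use the sample only to learn which queries are at risk. A worst-case bound on collisions limits the harm that one item can do to one query, and this makes the learning fast.

Two earlier works are close in spirit. Andoni and Beaglehole (2022) choose hash functions through a game against queries, using the whole dataset. Jayaram et al. (2024) build data-dependent LSH for the Earth Mover's Distance from samples, and we use their average-case form of the far-pair guarantee.

**Notations.** Items have norm at most $1$ and queries have norm $1$. We write $\tau(t)=(1-t)/(1+t)$, and $\gamma$ for the standard Gaussian measure. For standard Gaussian vectors $Y,X$ with coordinatewise correlation $t$, we put $\Gamma_t(A,B)=\Pr[Y\in A,\ X\in B]$.

## 2 LSH based MIPS Algorithms

Fix constants $0<S<1$ and $0<c<1$, and write $s=S$ and $b=cS$.

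**Definition 1.** An item $x$ is *near* $q$ if $q^\top x\ge s$. It is *far* if $q^\top x<b$, and *acceptable* if it is not far. A query that has a near item must return an acceptable item with probability at least $1/2$.

### 2.1 Cross-LSH and Data-dependent Hashing

The Simple-LSH transformation $x\mapsto[x;\sqrt{1-\|x\|^2}]$ moves all items to the unit sphere and preserves their inner products with queries. Following it by cross-polytope LSH (Andoni et al., 2015) or by data-dependent hashing gives, respectively,
$$\rho_I=\frac{\tau(s)}{\tau(b)},\qquad \rho_D=\frac{1-s}{1+s-2b}<\rho_I .$$

### 2.2 Space-time Trade-offs

For $0<\rho\le1$ and $x,y\ge0$, define
$$F_\rho(x,y)=\frac14\left(\frac{\sqrt x+\sqrt y}{\sqrt\rho}+\sqrt\rho\,(\sqrt x-\sqrt y)\right)^2 .$$
This function is continuous, homogeneous of degree one in $(x,y)$, and non-increasing in $\rho$. Moreover, $F_\rho(x,x)=x/\rho$, and $F_\rho(x,y)-x$ is non-decreasing in both $x$ and $y$.

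Query time $n^{\rho_q+o(1)}$ with space $n^{1+\rho_u+o(1)}$ is known to be attainable by data-independent filters when $F_{\rho_I}(\rho_q,\rho_u)\ge1$. With access to the whole dataset, it is attainable when $F_{\rho_D}(\rho_q,\rho_u)\ge1$ (Christiani, 2017; Andoni et al., 2017).

### 2.3 Hashing with a Summary

**Definition 2.** A *scheme with summary size $w$* uses a random seed that is independent of the data.

- From the dataset and the seed, it selects a *summary*: a list of at most $w$ items and $w$ further bits.
- The summary and the seed determine two rules. Item $x$ is stored in a finite set $P(x)$ of buckets, and query $q$ receives a finite ranked list $Q(q)$ of distinct buckets.
- The query opens its buckets in order, and stops after the first that holds an acceptable item. Its *cost* is the number of opened buckets plus the number of far items in them, counted with multiplicity.

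Bucket names come from a countable set. All maps are measurable and otherwise arbitrary.

A scheme *has exponents* $(\rho_q,\rho_u)$ if, on every dataset, $\mathbb E\sum_{x\in\mathcal S}|P(x)|\le n^{1+\rho_u}$, and every query with a near item has expected cost at most $n^{\rho_q}$ and succeeds with probability at least $1/2$. A triple $(\alpha,\rho_q,\rho_u)$ is *achievable* if, for every $\varepsilon>0$ and all large $n$, some scheme with summary size $\lceil n^\alpha\rceil$ has exponents $(\rho_q+\varepsilon,\rho_u+\varepsilon)$.

Norm-range partition into $w$ sub-datasets is such a scheme, for any data-independent meta algorithm. Its summary is the largest item of each sub-dataset, with ties broken by the seed. The definition also covers the bucket ranking of Yan et al., provided that every lookup is charged.

## 3 Range Tree

In this section, we build a hash structure with two simultaneous guarantees. It has quality $\rho_I$ on every far pair, and quality $\rho_D$ on average over a given query distribution. The design alternates the removal of dense caps with Gaussian filtering, as in Andoni and Razenshteyn (2015) and Andoni et al. (2017). We apply it to queries instead of items, and make sure that recentering never harms an individual pair.

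Fix $\rho_q,\rho_u\ge0$, a finite set $\mathcal N$ of unit vectors, and a distribution $\nu$ on $\mathcal N$. We use four constants, chosen in this order in Appendix A:

- a small $\zeta\in(0,(s-b)/2)$;
- $\Delta=\pi/(2N)\le\zeta^2(s-b)/8$, with $N$ an integer;
- a large $\theta$;
- a small $\delta>0$.

Put $s'=s-3\Delta$, $b'=b+3\Delta$, $\lambda=\theta^2/2$ and $L=\lceil\ln n/\lambda\rceil$.

**Nodes.** A node has a level, a set of queries $\mathcal Y\subseteq\mathcal N$, a set of items $\mathcal X\subseteq\mathcal N$, a unit *axis* $v$, and angles $\phi,\psi$ that are multiples of $\Delta$. We maintain
$$\angle(y,v)\in(\phi-\Delta,\phi]\ \ (y\in\mathcal Y),\qquad \angle(x,v)\in(\psi-\Delta,\psi]\ \ (x\in\mathcal X).$$
Thus a node is a norm range for the components orthogonal to $v$. The root has level $0$, $\mathcal Y=\mathcal X=\mathcal N$ and $\phi=\psi=\pi/2$. Its axis is a new coordinate direction.

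Let $\hat y$ be the normalized component of $y$ orthogonal to $v$, chosen arbitrarily if that component vanishes. Define $\hat x$ likewise. A node with $\cos(\phi-\psi)<s-2\Delta$ contains no near pair and is deleted. For any other node, put
$$\mu=\min\{\cos\phi\cos\psi,\ b'\},\qquad \beta=\cos(\phi-\psi)-\mu\ \ge\ (s-b)/2,$$
$$y^\circ=\frac{\sqrt{\cos\phi\cos\psi-\mu}\;v+\sqrt{\sin\phi\sin\psi}\;\hat y}{\sqrt\beta},$$
and define $x^\circ$ by the same formula with $\hat x$. These are unit vectors. Rounding the angles moves each vector by at most $\Delta$, so
$$\big|y^\top x-\mu-\beta\,(y^\circ)^\top x^\circ\big|\le2\Delta .$$
Therefore $y^\top x\ge s$ implies $(y^\circ)^\top x^\circ\ge t_1$, and $y^\top x\le b$ implies $(y^\circ)^\top x^\circ\le t_2$, where
$$t_1=(s'-\mu)/\beta,\qquad t_2=(b'-\mu)/\beta\ge0 .$$
Call the node *wide* if $t_2>0$ and *narrow* if $t_2=0$. In a wide node, $y^\circ=\hat y$ and $x^\circ=\hat x$.

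**Children.** A node of level below $L$ sets $\mathcal Y_0=\mathcal Y$ and performs two steps.

1. *Partition (wide nodes only).* While some $x\in\mathcal X$ gives a set $\mathcal Y'=\{y\in\mathcal Y_0:\hat x^\top\hat y\ge\zeta\}$ with $\nu(\mathcal Y')>\delta\nu(\mathcal Y)$, do the following. Remove $\mathcal Y'$ from $\mathcal Y_0$, and let $v'$ be the unit vector along $\cos\phi\,v+\zeta\sin\phi\,\hat x$. Split $\mathcal Y'$ and $\mathcal X$ by their angles to $v'$, rounded up to multiples of $\Delta$. For each pair of parts, create a child at the same level with axis $v'$.

2. *Filter.* Put
$$\eta_q=\frac{\sqrt{\rho_u}+t_1\sqrt{\rho_q}}{\sqrt{1-t_1^2}},\qquad \eta_u=\frac{\sqrt{\rho_q}+t_1\sqrt{\rho_u}}{\sqrt{1-t_1^2}}.$$
Let $p(t)=\Pr[Z_1\ge\theta\eta_q,\ Z_2\ge\theta\eta_u]$ for standard normals with correlation $t$. Create $R=\lceil3/p(t_1)\rceil$ children at the next level, with the same $v,\phi,\psi$. Each draws an independent standard Gaussian vector $a$. It keeps the $y\in\mathcal Y_0$ with $a^\top y^\circ\ge\theta\eta_q$ and the $x\in\mathcal X$ with $a^\top x^\circ\ge\theta\eta_u$.

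The nodes of level $L$ are the buckets. The list $Q(y)$ consists of the buckets with $y\in\mathcal Y$, in any order, and $P(x)$ consists of those with $x\in\mathcal X$. We call this random tree $\mathcal T(\nu)$ and define
$$g_\nu(y,x)=\mathbf 1[y^\top x\le b]\cdot\mathbb E\,|Q(y)\cap P(x)| .$$

**Lemma 1.** *For every $\varepsilon>0$, the constants can be chosen so that the following hold for all large $n$, uniformly over $\mathcal N$, $\nu$ and $x,y\in\mathcal N$.*

*(a) If $y^\top x\ge s$, then $Q(y)\cap P(x)\neq\emptyset$ with probability at least $2/3$.*

*(b) $\mathbb E|Q(y)|\le n^{\rho_q+\varepsilon}$ and $\mathbb E|P(x)|\le n^{\rho_u+\varepsilon}$.*

*(c) $g_\nu(y,x)\le n^{\rho_q-F_{\rho_I}(\rho_q,\rho_u)+\varepsilon}$.*

*(d) $\sum_{y}\nu(y)g_\nu(y,x)\le n^{\rho_q-F_{\rho_D}(\rho_q,\rho_u)+\varepsilon}$.*

The proof is in Appendix A. Notice that (d) holds for *every* item $x$, including items that we have never seen.

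## 4 Sampled Range Partition

We first learn the range tree from a sample and then prove the matching lower bound. Throughout this section, $0\le\alpha<1$ and $\rho_q,\rho_u\ge0$. The condition of interest is
$$F_{\rho_D}(\rho_q,\rho_u)\ge1\qquad\text{and}\qquad F_{\rho_I}(\rho_q,\rho_u)\ge1-\alpha. \tag{1}$$

### 4.1 The Sampled Range Partition Technique

Assume (1), fix $\varepsilon>0$, and let $\xi>0$ be a small constant. Map each item and query to a vector $\bar x$ or $\bar q$ as follows. Apply the Simple-LSH transformation, project to $O(\xi^{-2}\log n)$ dimensions with a Gaussian matrix, normalize, and round to a $\xi/10$-net $\mathcal N$ of the sphere. Then $\log|\mathcal N|=O(\log n)$. By the Johnson–Lindenstrauss lemma, for any fixed query $q$, with probability at least $1-n^{-2}$,
$$|\bar q^\top\bar x-q^\top x|\le\xi\quad\text{for all }x\in\mathcal S. \tag{2}$$

We use range trees on $\mathcal N$ with thresholds $s-\xi$ and $b+\xi$. Put $G=n^{\rho_q-1+\alpha+2\varepsilon}$. For small enough $\xi$, Lemma 1, condition (1) and continuity give, for all $\nu,x,y$,
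$$0\le g_\nu(y,x)\le G,\qquad \sum_y\nu(y)g_\nu(y,x)\le Gn^{-\alpha}. \tag{3}$$

**Algorithm 1 (Sampled Range Partition: Index Building)**

1. Draw $w=\lceil n^\alpha\rceil$ items $z_1,\dots,z_w$ independently and uniformly from $\mathcal S$. They form the summary.
2. Set $W_1(y)=1$ for all $y\in\mathcal N$.
3. For $j=1,\dots,w$, let $\nu_j$ be proportional to $W_j$, and set
$$W_{j+1}(y)=W_j(y)\big(1+g_{\nu_j}(y,\bar z_j)/G\big).$$
4. Draw $J$ uniformly from $\{1,\dots,w\}$, and draw a tree from $\mathcal T(\nu_J)$.
5. Store each item $x$ in the buckets $P(\bar x)$.

**Algorithm 2 (Sampled Range Partition: Query Processing)**

1. Open the buckets of $Q(\bar q)$ one at a time.
2. Return the first acceptable item found.

All random choices come from the seed, so this is a scheme with summary size $w$.

**Theorem 1.** *For large $n$, on every dataset, a query with a near item succeeds with probability at least $1/2$.*

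*Proof.* Condition on a projection satisfying (2), and on $\nu_J$. By Lemma 1(a), the near item shares a bucket with the query with probability at least $2/3$. Finally, $2/3-n^{-2}\ge1/2$. ∎

The cost analysis combines multiplicative weights (Freund and Schapire, 1999) with an online-to-batch conversion (Cesa-Bianchi et al., 2004).

**Theorem 2.** *If (1) holds, then $(\alpha,\rho_q,\rho_u)$ is achievable in every dimension, with a uniform sample as the summary.*

*Proof.* Lemma 1(b) bounds the index size and the number of opened buckets. It remains to count far items. Condition on the projection.

The second inequality of (3), with $x=\bar z_j$, gives
$$\sum_yW_{j+1}(y)\le(1+n^{-\alpha})\sum_yW_j(y).$$
Since $w\le2n^\alpha$, every final weight is at most $e^2|\mathcal N|$. The first inequality of (3) lets us use $1+\ell\ge2^\ell$ for $\ell\in[0,1]$. Hence, for every $y$ and every outcome of the sample,
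$$\sum_{j=1}^w g_{\nu_j}(y,\bar z_j)\le G\log_2(e^2|\mathcal N|)=O(G\log n).$$
The distribution $\nu_j$ depends only on $z_1,\dots,z_{j-1}$, so it is independent of $z_j$. Therefore
$$\mathbb E\sum_{x\in\mathcal S}g_{\nu_J}(y,\bar x)=\frac nw\sum_{j=1}^w\mathbb E\,g_{\nu_j}(y,\bar z_j)=O\big(n^{\rho_q+2\varepsilon}\log n\big).$$

When (2) holds, the left side with $y=\bar q$ bounds the expected number of far items in all of the query's buckets. When (2) fails, the cost is at most $(n+1)|Q(\bar q)|$, so this case adds $o(n^{\rho_q+\varepsilon})$ to the expectation. As $\varepsilon$ is arbitrary, Theorem 1 completes the proof. ∎

### 4.2 No Summary Does Better

We need two lemmas, proved in Appendices B and C. The first bounds the quality of a single bucket. It is a variant of the energy-transport inequalities for Schrödinger bridges (Backhoff et al., 2020; Conforti and Tamanini, 2021), and its proof uses the same interpolation method.

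**Lemma 2.** *Let $0\le t_2<t_1<1$ and $T_q,T_u,m\ge1$. Suppose that measurable sets $A,B$ satisfy $\Gamma:=\Gamma_{t_1}(A,B)>0$ and*
$$\gamma(A)\le T_q\Gamma,\qquad\gamma(B)\le T_u\Gamma,\qquad m\,\Gamma_{t_2}(A,B)\le T_q\Gamma .$$
*Then $F_{\tau(t_1)/\tau(t_2)}(\ln T_q,\ln T_u)\ge\ln m$.*

The second is a standard entropy argument. It says that a short summary is almost independent of a typical part of the data.

**Lemma 3.** *Let $D_1,\dots,D_k,D'$ be i.i.d., and let $J$ be an independent uniform index in $\{1,\dots,k\}$. Let $\Xi$ be a function of $D_1,\dots,D_k$ with at most $e^h$ values, and let the index set $I$ be determined by $\Xi$. Put $\mathcal F=(\Xi,(D_i)_{i\in I})$. Every measurable $f$ with values in $[0,1]$ satisfies*
$$\mathbb E\big[\mathbf 1_{J\notin I}\,f(\mathcal F,D_J)\big]\le\mathbb E f(\mathcal F,D')+\sqrt{h/(2k)} .$$

**Theorem 3.** *If $(\alpha,\rho_q,\rho_u)$ is achievable in dimension $d=d(n)\ge\log^2n$, then (1) holds. This remains true if all items are promised to have norm $1$.*

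*Proof.* Fix $0<\varepsilon<1-\alpha$, $s<s_1<1$ and $0<b_1<b$. Take schemes with exponents $(\rho_q+\varepsilon,\rho_u+\varepsilon)$, and put
$$T_q=20n^{\rho_q+\varepsilon},\qquad T_u=20n^{\rho_u+\varepsilon}.$$
Call $x$ *light* if $|P(x)|\le T_u$. By Markov's inequality, a uniformly random item is light with probability at least $19/20$. A query with a near item succeeds at cost at most $T_q$ with probability at least $9/20$. Write $u'\preceq u$ if bucket $u'$ comes no later than $u$ in the query's list.

We use two Gaussian instances, and identify each Gaussian vector with the item or query it generates. Since $d\ge\log^2n$, the normalized inner product of a $t$-correlated pair is within any fixed tolerance of $t$, except with probability $n^{-\omega(1)}$.

Lemma 3 is always applied conditionally on the seed. The variable $\Xi$ consists of the summary's bits and the positions of its items, and $I$ includes the parts of the data that contain those items. Thus $h=O(n^\alpha\log n)$, and $\mathcal F$ determines the rules $P$ and $Q$.

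**First instance.** Let $k=\lceil n^{\alpha+\varepsilon}\rceil$ and $m=\lfloor n/k\rfloor-1$. Draw $k$ independent groups $D=(Y,X_0,\dots,X_m)$ of standard Gaussian vectors. Given $Y$, the $X_i$ are independent. The vector $X_0$ is $s_1$-correlated with $Y$, and the others are $b_1$-correlated with $Y$.

The items are the normalized $X_i$ of all groups, padded with fewer than $k$ copies of a fixed unit vector. The query is the normalized $Y$ of group $J$. With probability $1-o(1)$, the $X_0$ of that group is near and every other item is far.

For a given group, let $N_u$ count its items $X_1,\dots,X_m$ in bucket $u$. Let $\mathcal E$ be the event that some $u\in Q(Y)\cap P(X_0)$ satisfies
$$\sum_{u'\preceq u}(1+N_{u'})\le T_q .$$
For group $J$, this has probability at least $9/20-o(1)$, and the expected fraction of light items is at least $19/20-o(1)$. Both bounds transfer to a fresh group by Lemma 3, since $\Pr[J\in I]=o(1)$ and $h=o(k)$. In a fresh group, all the $X_i$ have the same law. We can therefore fix rules $P,Q$ for which a fresh group satisfies
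$$\Pr[\mathcal E\text{ and }X_0\text{ is light}]\ge1/3 .$$

Let $B_u$ be the set of light $x$ with $u\in P(x)$, and put $M_u(y)=m\Pr[X_1\in B_u\mid Y=y]$. Let $A_u$ be the set of $y$ with $u\in Q(y)$ and $\sum_{u'\preceq u}(1+M_{u'}(y))\le12T_q$. By construction,
$$\sum_u\big(\gamma(A_u)+m\Gamma_{b_1}(A_u,B_u)\big)\le12T_q,\qquad\sum_u\gamma(B_u)\le T_u. \tag{4}$$

Given $Y=y$, consider the shortest prefix of $Q(y)$, if there is one, on which $\Lambda=\sum(1+M_u)$ exceeds $12T_q$. Each $N_u$ is binomial with mean at least $M_u$, so
$$\mathbb E\frac1{1+N_u}\le\min\{1,1/M_u\}\le\frac2{1+M_u}.$$
By Cauchy–Schwarz, with sums taken over this prefix,
$$\mathbb E\,\frac1{\sum(1+N_u)}\le\frac1{\Lambda^2}\sum\mathbb E\,\frac{(1+M_u)^2}{1+N_u}\le\frac2\Lambda .$$
Hence $\sum(1+N_u)\le T_q$ has probability at most $1/6$. Outside this event, a bucket $u$ that witnesses $\mathcal E$ has $y\in A_u$. It follows that $\sum_u\Gamma_{s_1}(A_u,B_u)\ge1/6$.

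Comparing with (4), some $u$ has $\Gamma_{s_1}(A_u,B_u)>0$ and
$$\frac{\gamma(A_u)+m\Gamma_{b_1}(A_u,B_u)}{12T_q}+\frac{\gamma(B_u)}{T_u}\le12\,\Gamma_{s_1}(A_u,B_u).$$
Apply Lemma 2, divide by $\ln n$, and let $n\to\infty$. We obtain
$$F_{\tau(s_1)/\tau(b_1)}(\rho_q+\varepsilon,\rho_u+\varepsilon)\ge1-\alpha-\varepsilon. \tag{5}$$

**Second instance.** This is the random instance used by Andoni and Razenshteyn (2016) and Andoni et al. (2017), placed in a spherical cap. Let $r=(s_1-b_1)/(1-b_1)$, and let $D_i=(Y_i,X_i)$, $i\le n$, be independent $r$-correlated pairs in $\mathbb R^{d-1}$. Map a vector $z$ to
$$\big[\sqrt{b_1};\ \sqrt{1-b_1}\,z/\|z\|\big].$$
The items are the images of the $X_i$, and the query is the image of $Y_J$. With probability $1-o(1)$, item $J$ is near and all others are far.

Independently, put each index into a set $H$ with probability $1/2$. We condition on $H$ in Lemma 3 and add $H$ to $I$. Let $N_u$ now count all light items in bucket $u$, and let $N_u^H$ count those with index in $H$. Define
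$$A_u=\Big\{y:\ u\in Q(y),\ \sum_{u'\preceq u}(1+N^H_{u'})\le T_q\Big\}.$$
Then $\sum_u\gamma(A_u)(1+N_u^H)\le T_q$ and $\sum_uN_u\le nT_u$.

At most $nT_u$ buckets have $N_u>0$. A Chernoff bound and a union bound therefore give $K=O(\log n)$ such that, with probability $1-o(1)$, $N_u\le K(1+N_u^H)$ for all $u$. On this event,
$$\sum_u\gamma(A_u)N_u\le KT_q. \tag{6}$$
With probability at least $\frac12(\frac9{20}-\frac1{20})-o(1)=\frac15-o(1)$, all of the following hold: (6) is true, $J\notin I$, $X_J$ is light, and $Y_J\in A_u$ for some $u\in P(X_J)$.

Let $f_u(x)$ be the probability that a fresh vector $r$-correlated with $x$ lies in $A_u$. Define
$$\pi_u=\frac1{40}\Big(\frac1{T_u}+\frac{n\gamma(A_u)}{KT_q}\Big),\qquad B_u=\{x:f_u(x)>\pi_u\}.$$
The sets $A_u,B_u$ depend only on the seed, $H$, the summary and $(X_i)_{i\in H}$.

Condition on the seed, $H$ and all the $X_i$, and assume (6). The probability that $X_J$ is light and that some $u\in P(X_J)$ has $Y_J\in A_u$ but $X_J\notin B_u$ is at most
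$$\frac1n\sum_uN_u\pi_u\le\frac1{20}.$$
So, with probability at least $3/20-o(1)$, we have $J\notin I$ and $(Y_J,X_J)\in\bigcup_uA_u\times B_u$. Lemma 3 with $k=n$ now gives an outcome for which $\sum_u\Gamma_r(A_u,B_u)\ge1/10$.

Since $\sum_u\gamma(A_u)\le T_q$, some $u$ has $\Gamma:=\Gamma_r(A_u,B_u)>0$ and $\gamma(A_u)\le10T_q\Gamma$. Also $\Gamma=\int_{B_u}f_u\,d\gamma\ge\pi_u\gamma(B_u)$, which yields
$$\gamma(B_u)\le40T_u\Gamma,\qquad n\,\Gamma_0(A_u,B_u)\le40KT_q\Gamma .$$
Lemma 2 with $t_2=0$ gives, as $n\to\infty$,
$$F_{\tau(r)}(\rho_q+\varepsilon,\rho_u+\varepsilon)\ge1,\qquad\text{where }\tau(r)=\frac{1-s_1}{1+s_1-2b_1}. \tag{7}$$

Letting $\varepsilon\to0$, $s_1\to s$ and $b_1\to b$ in (5) and (7) proves (1). ∎

### 4.3 Practical Considerations

Algorithm 1 uses the sample only after rounding, so its summary takes $O(n^\alpha\log n)$ bits. Given the summary and the seed, each item can be indexed without looking at any other item. The expanded tree is larger than the summary.

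Training is expensive. It keeps a weight for each of the $n^{O(1)}$ net points, with an exponent that grows as $\varepsilon\to0$, and it evaluates the expectations $g_\nu$. We make no claim that it is practical.

Theorem 3 is a lower bound for Definition 2 only. It does not cover graph indexes, or indexes that rearrange buckets after inspecting their contents.

## 5 Resulting Exponents

By Theorems 2 and 3, condition (1) describes the achievable triples exactly when $d\ge\log^2n$. We keep this assumption on $d$ below.

**Corollary 1.** *For $0\le\alpha<1$, the least $\rho$ such that $(\alpha,\rho,\rho)$ is achievable is $\max\{\rho_D,(1-\alpha)\rho_I\}$. It equals $\rho_D$ exactly when*
$$\alpha\ge\alpha^\star=\frac{2b(s-b)}{(1+b)(1+s-2b)} .$$
*We always have $\alpha^\star<1/2$, and $\sup_{s,b}\alpha^\star=1/2$. More generally, every point of the curve $F_{\rho_D}(\rho_q,\rho_u)=1$ is achievable with $n^{3/4}$ samples, and with $n^{1/2}$ samples if $\rho_u\le\rho_q$.*

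*Proof.* The first two claims follow from $F_\varrho(\rho,\rho)=\rho/\varrho$, with $\alpha^\star=1-\rho_D/\rho_I$. We have $2b<1+b$ and $2(s-b)<1+s-2b$, so $\alpha^\star<1/2$. The supremum is approached as $b\to1$ and $(1-s)/(1-b)\to0$.

For the last claim, put $\kappa=(\sqrt{\rho_q}-\sqrt{\rho_u})/(\sqrt{\rho_q}+\sqrt{\rho_u})$. On the curve,
$$F_{\rho_I}(\rho_q,\rho_u)=\frac{\rho_D}{\rho_I}\Big(\frac{1+\kappa\rho_I}{1+\kappa\rho_D}\Big)^2 .$$
This increases with $\kappa\in[-1,1]$. It exceeds $1/2$ at $\kappa=0$. At $\kappa=-1$, it equals $\frac{1+s-2b}{(1+s)(1-b^2)}>\frac14$. ∎

**Corollary 2.** *Fix $C>1$. In Euclidean space, call an item near at distance at most $1$ and far at distance more than $C$. For $0\le\alpha<1$, a triple is achievable exactly when (1) holds with $\rho_I=1/C^2$ and $\rho_D=1/(2C^2-1)$. In particular, the optimal balanced exponent is*
$$\max\Big\{\frac1{2C^2-1},\ \frac{1-\alpha}{C^2}\Big\}.$$

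*Proof.* For the upper bound, replace the projection by $O(\log n)$ random Fourier features (Rahimi and Recht, 2007), taken in cosine-sine pairs. They give unit vectors whose inner product is an average of independent variables in $[-1,1]$ with mean $e^{-\kappa\|q-x\|^2}$, where $\kappa>0$ is a constant of our choice. Hoeffding's inequality gives the analogue of (2), with $s=e^{-\kappa}$ and $b=e^{-\kappa C^2}$.

For the lower bound, rescale the unit-norm instances of Theorem 3 with $s=1-\kappa$ and $b=1-C^2\kappa$. In both cases, $(\rho_I,\rho_D)$ tends to the stated pair as $\kappa\to0$. ∎

The table evaluates the optimal balanced exponent.

| Problem | $\alpha=0$ | $\alpha=0.1$ | $\alpha=0.25$ | $\alpha\ge\alpha^\star$ | $\alpha^\star$ |
|---|---|---|---|---|---|
| MIPS, $S=0.5$, $c=0.5$ | 0.556 | 0.500 | 0.500 | 0.500 | 0.100 |
| MIPS, $S=0.9$, $c=0.5$ | 0.139 | 0.125 | 0.104 | 0.100 | 0.279 |
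| MIPS, $S=0.9$, $c=0.8$ | 0.323 | 0.291 | 0.242 | 0.217 | 0.328 |
| Euclidean, $C=2$ | 0.250 | 0.225 | 0.188 | 0.143 | 0.429 |

## 6 Conclusion

We treated norm-range partition as one way to hash with a short summary, and found the best worst-case exponents of all such schemes in high dimension. A summary of size $n^\alpha$ lets us hash as if the dataset had only $n^{1-\alpha}$ items, until the data-dependent limit is reached. A uniform sample attains this bound on every dataset. Whether the hash functions can be learned in time nearly linear in the sample size remains open.

# Supplementary Material

## A Proof of Lemma 1

Abbreviate $F_\rho(\rho_q,\rho_u)$ to $F_\rho$. Let $\rho_I',\rho_D'$ be the two exponents for thresholds $s',b'$. Note that $s'-b'\ge(s-b)/2$.

**Thresholds at a node.** We have $\beta+\mu=\cos(\phi-\psi)\le1$. We also have $\beta-\mu\le1$. Indeed, in a wide node this difference equals $-\cos(\phi+\psi)$, and in a narrow node $\mu=b'>0$. Adding the two inequalities gives $\beta\le1$. Hence
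$$t_1\ge t_1-t_2\ge s'-b'>\zeta,\qquad 1-t_1=(\beta+\mu-s')/\beta\ge\Delta .$$
Moreover,
$$\frac{1-t_1}{1-t_2}=\frac{\beta+\mu-s'}{\beta+\mu-b'}\le\frac{1-s'}{1-b'},\qquad \frac{1+t_2}{1+t_1}=\frac{\beta-\mu+b'}{\beta-\mu+s'}\le\frac{1+b'}{1+s'} .$$
Multiplying these gives the first bound below. The second follows because $t_2\ge0$ implies $1-t_1\le(1-s')/(1-b')$.
$$\tau(t_1)/\tau(t_2)\le\rho_I',\qquad\tau(t_1)\le\rho_D'. \tag{8}$$

**Partition edges are rare.** In a wide node, $\sin\phi\ge\beta\ge(s-b)/2$. Assume inductively that $\phi\le\pi/2$. Take $y\in\mathcal Y'$, and let $\tilde y=\cos\phi\,v+\sin\phi\,\hat y$. Then
$$\tilde y^\top v'\ge\sqrt{\cos^2\phi+\zeta^2\sin^2\phi}.$$
So $\chi=\angle(\tilde y,v')$ is at most $\pi/2$ and satisfies $\sin\chi\le\sqrt{1-\zeta^2}\sin\phi$. It follows that
$$\phi-\chi\ge\sin\phi-\sin\chi\ge\zeta^2(s-b)/4\ge2\Delta .$$
Since $\angle(y,\tilde y)\le\Delta$, we get $\angle(y,v')\le\phi-\Delta$. Every partition edge thus lowers $\phi$ by at least $\Delta$, and a path has at most $N$ such edges. A node has at most $(2N+1)^2/\delta$ partition children.

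**Filter probabilities.** By Slepian's inequality, $p(t)$ is non-decreasing. For $0\le t\le t_1$, put
$$I(t)=\frac{\eta_q^2+\eta_u^2-2t\eta_q\eta_u}{1-t^2}.$$
The numbers $\eta_q-t\eta_u$ and $\eta_u-t\eta_q$ are non-negative, since this holds at $t=t_1$. The Gaussian tail bound for the combination of $Z_1,Z_2$ with these coefficients gives $p(t)\le e^{-\lambda I(t)}$. Integrating the density over the unit square at the corner $(\theta\eta_q,\theta\eta_u)$ gives $p(t_1)\ge e^{-\lambda I(t_1)-O(\theta)}$.

We have the identities
$$\frac{\eta_u-t\eta_q}{\sqrt{1-t^2}}=\frac{\eta_u+\eta_q}2\sqrt{\tau(t)}+\frac{\eta_u-\eta_q}{2\sqrt{\tau(t)}},$$
$$\eta_u+\eta_q=\frac{\sqrt{\rho_q}+\sqrt{\rho_u}}{\sqrt{\tau(t_1)}},\qquad\eta_u-\eta_q=(\sqrt{\rho_q}-\sqrt{\rho_u})\sqrt{\tau(t_1)} .$$
They give
$$I(t)=\eta_q^2+F_{\tau(t_1)/\tau(t)},\qquad I(t_1)=\eta_q^2+\rho_q=\eta_u^2+\rho_u .$$

**Choice of constants.** Take $\zeta$, and with it $\Delta$, so small that $\rho_D'/\tau(\zeta)<1$ and
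$$F_{\rho_I'}\ge F_{\rho_I}-\varepsilon/4,\qquad F_{\rho_D'/\tau(\zeta)}\ge F_{\rho_D}-\varepsilon/4 .$$
There are finitely many pairs $(\phi,\psi)$, and $R\le4/p(t_1)$. By (8), a large enough $\theta$ therefore gives, at every node,
$$\begin{aligned}R\Pr[Z_1\ge\theta\eta_q]&\le e^{\lambda(\rho_q+\varepsilon/2)},& R\Pr[Z_2\ge\theta\eta_u]&\le e^{\lambda(\rho_u+\varepsilon/2)},\\ R\,p(t_2)&\le e^{\lambda(\rho_q-F_{\rho_I}+\varepsilon/2)},& 2R\,p(\zeta)&\le e^{\lambda(\rho_q-F_{\rho_D}+\varepsilon/2)}.\end{aligned}\tag{9}$$
Finally, let $\delta$ be the least value of $p(\zeta)$ over the undeleted pairs $(\phi,\psi)$.

**Part (a).** We show by induction from the leaves that a node containing a near pair $y,x$ has, with probability at least $2/3$, a bucket below it containing both. Such a node is not deleted. If $y$ is removed in the partition step, then some partition child contains both points. Otherwise, each filter child independently contains both with probability at least $p(t_1)$. The failure probability is then at most $(1-\frac23p(t_1))^R\le e^{-2}<1/3$.

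**Parts (b)–(d).** The *route* of a path records, for each edge, either that it is a filter edge or which partition child it takes. Paths to buckets have $L$ filter edges and at most $N$ partition edges. There are thus $O(L^N)=(\log n)^{O(1)}$ routes.

Suppose that nodes have non-negative weights with the following properties:

- the root has weight at most $1$;
- no partition child outweighs its parent;
- given a node, its filter children have expected total weight at most $m$ times its own.

By induction along a route, the buckets on that route have expected total weight at most $m^L$. All buckets together then have expected weight at most $n^{(\ln m)/\lambda+o(1)}$.

For (b), use the weights $\mathbf 1[y\in\mathcal Y]$ and $\mathbf 1[x\in\mathcal X]$. For (c), fix a pair with $y^\top x\le b$ and use $\mathbf 1[y\in\mathcal Y,\ x\in\mathcal X]$. The first three bounds in (9) supply the values of $m$.

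For (d), fix $x$ and give weight $0$ to nodes with $x\notin\mathcal X$. Give any other node weight $\nu(\mathcal Y)$ if it is wide, and $\nu\{y\in\mathcal Y:y^\top x\le b\}$ if it is narrow. Only wide nodes have partition children, so no such child outweighs its parent. Filter children have the same type as their parent. There are two cases.

- In a narrow node, each counted $y$ passes a filter together with $x$ with probability at most $p(0)\le p(\zeta)$.
- In a wide node, the partition step leaves mass at most $\delta\nu(\mathcal Y)\le p(\zeta)\nu(\mathcal Y)$ on the $y\in\mathcal Y_0$ with $\hat x^\top\hat y\ge\zeta$. Every other $y\in\mathcal Y_0$ passes together with $x$ with probability at most $p(\zeta)$.

In both cases the filter children have expected total weight at most $2Rp(\zeta)$ times that of their parent, and the last bound in (9) applies. The expected total weight of the buckets is at least $\sum_y\nu(y)g_\nu(y,x)$, which proves (d). ∎

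## B Proof of Lemma 2

Let $K_r$ be the Ornstein–Uhlenbeck semigroup, so that $\Gamma_{e^{-r}}(A,B)=\int\mathbf 1_AK_r\mathbf 1_B$. All integrals over space are with respect to $\gamma$.

First let $f,g$ be smooth, with bounded derivatives and with values in a compact subinterval of $(0,1)$. For $T>0$, put
$$Z(T)=\int fK_Tg,\qquad e_f(T)=\ln\frac{\int f}{Z(T)},\qquad e_g(T)=\ln\frac{\int g}{Z(T)} .$$
Both $e_f$ and $e_g$ are positive, and both have derivative $E=-Z'/Z$.

Fix $T$. For $0\le r\le T$, write $f_r=K_rf$ and $g_r=K_{T-r}g$, and set
$$U(r)=\frac1Z\int\frac{|\nabla f_r|^2}{f_r}\,g_r,\qquad V(r)=\frac1Z\int\frac{|\nabla g_r|^2}{g_r}\,f_r .$$
Integration by parts gives $E=Z^{-1}\int\nabla f_r\cdot\nabla g_r$ for every $r$. Hence $U(r)V(r)\ge E^2$.

The identity $\nabla K_h=e^{-h}K_h\nabla$ and Cauchy–Schwarz give
$$\frac{|\nabla K_hf_r|^2}{K_hf_r}\le e^{-2h}K_h\frac{|\nabla f_r|^2}{f_r}.$$
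By self-adjointness, $U(r)\ge e^{2(r'-r)}U(r')$ for $r<r'$. Thus $U(r)V(r')\ge e^{2(r'-r)}E^2$. The product of $U(r)V(r')$ and $U(r')V(r)$ is at least $E^4$, so their sum is at least $2E^2\cosh(2(r'-r))$. Integrating over $0\le r<r'\le T$ gives
$$\int_0^TU\,dr\int_0^TV\,dr\ \ge\ E^2\sinh^2T. \tag{10}$$

Next, $\frac d{dr}\int g_rf_r\ln f_r=-Z\,U(r)$. Using $f\le1$, and then Jensen's inequality for the probability density $gK_Tf/Z$, we get
$$\int_0^TU\,dr\le\frac1Z\int g\,K_Tf\,\ln\frac1{K_Tf}\le e_g .$$
By symmetry, $\int_0^TV\,dr\le e_f$. So (10) gives $E\sinh T\le\sqrt{e_fe_g}$.

Put $\Sigma=\sqrt{e_f}+\sqrt{e_g}$. Then
$$(\ln\Sigma)'=\frac E{2\sqrt{e_fe_g}}\le\frac1{2\sinh T}=\Big(\ln\sqrt{\tanh(T/2)}\Big)' .$$
Assume $t_2>0$, and let $T_i=\ln(1/t_i)$ and $\rho=\tau(t_1)/\tau(t_2)$. Since $\tanh(T_i/2)=\tau(t_i)$, we obtain $\Sigma(T_2)\le\Sigma(T_1)/\sqrt\rho$.

The difference $D=e_f-e_g$ is independent of $T$, and $2\sqrt{e_f}=\Sigma+D/\Sigma$. This expression is non-decreasing in $\Sigma$ on the range $\Sigma\ge\sqrt{|D|}$, which contains $\Sigma(T_2)$. Therefore
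$$e_f(T_2)\le F_\rho\big(e_f(T_1),e_g(T_1)\big).$$

Now take $f=\epsilon+(1-2\epsilon)K_\epsilon\mathbf 1_A$, define $g$ similarly from $B$, and let $\epsilon\to0$. The case $t_2=0$ follows by continuity. Writing $x=\ln(\gamma(A)/\Gamma)$ and $y=\ln(\gamma(B)/\Gamma)$, we conclude that
$$\ln\frac{\Gamma}{\Gamma_{t_2}(A,B)}\le F_\rho(x,y)-x\le F_\rho(\ln T_q,\ln T_u)-\ln T_q .$$
The last step uses $0\le x\le\ln T_q$, $0\le y\le\ln T_u$ and the monotonicity from Section 2.2. By assumption, the left side is at least $\ln m-\ln T_q$. ∎

## C Proof of Lemma 3

Let $\mu$ be the law of $D_1$. The expected relative entropy of the law of $(D_1,\dots,D_k)$ given $\Xi$, with respect to $\mu^k$, equals the entropy of $\Xi$. This is at most $h$.

For each value of $\Xi$, the set $I$ is fixed. Apply the chain rule with the coordinates in $I$ first, and then superadditivity of relative entropy with respect to a product measure. This gives
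$$\mathbb E\sum_{j\notin I}\mathrm{KL}\big(\mathrm{law}(D_j\mid\mathcal F)\,\big\|\,\mu\big)\le h .$$
By Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb E\,\frac1k\sum_{j\notin I}\mathrm{TV}\big(\mathrm{law}(D_j\mid\mathcal F),\,\mu\big)\le\sqrt{h/(2k)} .$$
The lemma follows because $0\le f\le1$. ∎
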